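# On Nearly Feasible Points of Bilevel Problems with a Convex Lower Level and Leader-Dependent Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck, Bienstock, Schmidt, and Thürauf proved that an $\varepsilon$-feasible point of a linear bilevel problem lies within $\kappa\varepsilon$ of an exactly feasible point, with $\kappa$ of polynomial size. They asked what happens for convex lower levels. We extend their theorem to lower levels with jointly convex polynomial constraints, whose objective is a jointly convex polynomial plus an arbitrary bilinear price term. The distance is at most $\kappa\varepsilon^{1/D}$, where $D$ is at most the product of the degrees and $\kappa$ still has polynomial size. No constraint qualification or uniqueness is needed, and the follower's response may be discontinuous. As a function of the degrees, the exponent is optimal. We also give a convex example in which a doubly exponentially small tolerance changes the bilevel solution arbitrarily, although both the exact and the relaxed lower level are uniquely solvable and nondegenerate.

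## 1. Introduction

Numerical methods for bilevel optimization satisfy constraints only up to a tolerance $\varepsilon$. Since the follower's optimality is itself a constraint of the leader, it is not clear that their output is close to any bilevel-feasible point. Beck et al. (2023) gave a nonconvex lower level for which it is arbitrarily far away. For linear bilevel problems, their Theorem 2 bounds the distance by $\kappa\varepsilon$, with $\kappa$ of polynomial encoding length. They left the convex case open.

Much is known about a single convex system. The error bound of Hoffman (1952) was extended to convex quadratic inequalities by Wang and Pang (1994) and to convex polynomial ones by, among others, Borwein et al. (2014). A recent preprint (arXiv:2612.36997) obtains the exponent $d^{-\min\{m,n\}}$ for $m$ convex inequalities of degree $d$ in $n$ variables.

These results apply to the follower's optimal set for a fixed leader's decision $x$, with a constant that depends on $x$. If the leader sets prices, no uniform constant exists. In $\min\{xy:0\le y\le1\}$ with $x=\varepsilon$, for instance, the point $y=1$ is $\varepsilon$-optimal but has distance $1$ from the solution. One therefore has to move $x$ as well and estimate the distance to a nonconvex set.

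For quadratic objectives and linear constraints, this set is a union of polyhedra and Robinson (1981) applies. Lefebvre et al. (2026) classify calmness for linear bilevel and pricing problems. With nonlinear constraints, one can turn to general semialgebraic estimates (Li et al. 2018; Basu and Mohammad-Nezhad 2024), but their exponents decay exponentially with the number of variables.

Our main result is Theorem 1. For a follower's objective of degree $d_0$, including prices, and convex constraints of degrees $d_1,\dots,d_m$, it implies the following.

> *Every $\varepsilon$-feasible pair lies within $\kappa\,\varepsilon^{1/(d_0d_1\cdots d_m)}$ of an exactly bilevel-feasible pair, where $\kappa$ has polynomial size. The leader's decision has to be changed by at most $\kappa\sqrt\varepsilon$.*

If all degrees equal one, we recover Theorem 2 of Beck et al. (2023). With a quadratic objective and $k$ quadratic constraints, the exponent is $2^{-(k+1)}$ for any number of variables and linear constraints. We do not claim novelty for error bounds at a fixed $x$. The contribution is the sharp bound for the bilevel-feasible set in the presence of prices, together with the size of its constant.

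Section 2 introduces the problem class and an example. Section 3 solves the example and shows that convexity alone does not prevent bad behavior. Section 4 proves the theorem and its sharpness, and Section 5 concludes.

## 2. Problem Statement

We study the problem
$$
\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad x\in X=\{x\in\mathbb R^{n_x}:Ax\ge a\},\quad y\in S(x). \tag{1}
$$
Here, $S(x)$ is the optimal set of $P(x,0)$, where $P(x,u)$ denotes the lower-level problem
$$
\min_{y\in\mathbb R^{n_y}}\ f(x,y)=g_0(x,y)+(Bx)^\top y\quad\text{s.t.}\quad g_i(x,y)\le u_i,\quad i=1,\dots,m. \tag{2}
$$
We write $z=(x,y)\in\mathbb R^n$ and assume the following.

- **(A1)** The functions $g_0,\dots,g_m$ are convex polynomials in $z$. Their coefficients and $A,a,B$ are rational.
- **(A2)** The set $X$ is nonempty and $P(x,0)$ is feasible for all $x\in X$.
- **(A3)** The system $Ax\ge a$ and the affine constraints $g_i\le0$ define a bounded subset of $\mathbb R^n$.

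For linear problems, these are the assumptions of Beck et al. (2023). The matrix $B$ is arbitrary. In particular, every quadratic objective that is convex in $y$ is covered, up to irrelevant terms in $x$ alone.

Let $d_i=\max\{1,\deg g_i\}$, except that $d_0=\max\{2,\deg g_0\}$ if $B\ne0$. We write $[\,\cdots]_r$ for the product of the $r$ largest entries of a list, or of all entries if there are fewer than $r$. Set
$$
D=\begin{cases}[d_0,d_1,\dots,d_m]_{n_y},&B=0,\\ d_0\,[d_1,\dots,d_m]_{n_y},&B\neq0.\end{cases}
$$
In both cases, $D\le d_0d_1\cdots d_m$.

**Definition 1.** A pair $(\hat x,\hat y)$ is *$\varepsilon$-feasible* if $A\hat x\ge a-\varepsilon\mathbf 1$ and, for some $u$ with $\|u\|_\infty\le\varepsilon$, the point $\hat y$ is feasible for $P(\hat x,u)$ and $f(\hat x,\hat y)$ exceeds the optimal value of $P(\hat x,u)$ by at most $\varepsilon$.

This includes the optimal responses obtained by relaxing all nonlinear constraints by $\varepsilon$, which is the model in Section 4 of Beck et al. (2023). Remark 1 below shows that it also covers the hypotheses of their Theorem 2.

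Our example uses repeated squaring, as do Bienstock et al. (2021) and Beck et al. (2023). Let $k\ge5$ and $R>1$. The leader chooses $x\in[1,R]$ and minimizes the follower's variable $w$. The follower solves
$$
\begin{aligned}
\min\quad&p_{k+1}+q_{k+1}-6s\\
\text{s.t.}\quad&t^2+s\le0,\\
&p_i^2+2s\le p_{i+1},\quad q_i^2+s\le q_{i+1},\quad i=1,\dots,k,\\
&w\in[-x,x],\quad s,t,p_2,\dots,p_{k+1},q_2,\dots,q_{k+1}\in[-1,1],
\end{aligned}\tag{3}
$$
with the abbreviations
$$
p_1=\frac3{16}+\frac{w}{16R}\in\Big[\frac18,\frac14\Big],\qquad q_1=\frac7{16}-\frac w{16R}\in\Big[\frac38,\frac12\Big].
$$
Assumptions (A1)–(A3) hold. For every $x$, the point with $w=t=0$, $s=-1/4$, and $p_i=q_i=1/4$ for $i\ge2$ satisfies all constraints with slack at least $1/4$.

## 3. Exact Feasibility versus $\varepsilon$-Feasibility

Relax the nonlinear constraints of (3) by $\varepsilon\in[0,1/8]$. For $w\in\{-x,x\}$, consider the point given by
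$$
t=0,\qquad s=\varepsilon,\qquad p_{i+1}=p_i^2+\varepsilon,\qquad q_{i+1}=q_i^2. \tag{4}
$$
All nonlinear constraints are active, and $p_i,q_i\in(0,1/4]$ for $i\ge2$. Assign to the two chains and to the first constraint the multipliers
$$
\alpha_i=\prod_{j=i+1}^k2p_j,\qquad\alpha_i'=\prod_{j=i+1}^k2q_j,\qquad \nu=6-2\sum_{i=1}^k\alpha_i-\sum_{i=1}^k\alpha_i'.
$$
They are positive because both sums are smaller than $2$. All partial derivatives of the Lagrangian vanish, except for the one with respect to $w$, which equals
$$
\tau=\frac{2^k}{16R}\Big(\prod_{i=1}^kp_i-\prod_{i=1}^kq_i\Big).
$$
Hence, (4) is a KKT point if $w=x$ and $\tau<0$, or if $w=-x$ and $\tau>0$. The active bound on $w$ then has the multiplier $|\tau|$, so strict complementarity holds.

In either case, (4) is the only solution. Indeed, every solution minimizes the Lagrangian, which forces $t=0$, and complementarity determines the remaining variables. The active gradients are triangular with respect to $w,s,p_2,q_2,\dots$, so the linear independence constraint qualification (LICQ) holds as well.

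For $\varepsilon=0$, we have $p_i<q_i$ for all $i$. Thus, $\tau<0$ and the follower chooses $w=x$.

**Result 1.** *The exact bilevel problem has the unique solution $x=1$, with value $1$.*

Now let $2^{-2^{k-3}}\le\varepsilon\le1/8$. We use $p_i\ge8^{-2^{i-1}}$ for $i\le k-3$ and $p_i\ge\varepsilon$ for the last three factors to obtain
$$
\prod_{i=1}^kp_i\ \ge\ 8^{1-2^{k-3}}\varepsilon^3\ \ge\ 8\cdot2^{-6\cdot2^{k-3}}\ >\ 2^{1-2^k}\ \ge\ \prod_{i=1}^kq_i .
$$
Thus, $\tau>0$ and the follower chooses $w=-x$.

**Result 2.** *For $2^{-2^{k-3}}\le\varepsilon\le1/8$, the relaxed bilevel problem has the unique solution $x=R$, with value $-R$. The corresponding pair has distance at least $R+1$ from every bilevel-feasible pair. For all $x$, both the exact and the relaxed lower level are convex, uniquely solvable, and satisfy Slater's condition, LICQ, and strict complementarity.*

This answers the question of Beck et al. (2023): the bad behavior does occur for convex lower levels. Unlike in their example, the relaxed response is unique, so the effect does not depend on tie-breaking. For $\varepsilon=10^{-8}$, it suffices to take $k=8$.

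## 4. Analysis of the $\varepsilon$-Feasible Convex Case

Let $L$ be the encoding length of $A,a,B,g_0,\dots,g_m$, with dimensions and degrees written in unary. A constant has *polynomial size* if it is at most $2^{\operatorname{poly}(L)}$ for a polynomial that does not depend on the instance. Norms without subscript are Euclidean.

By (A3) and the standard bounds on vertices (Schrijver 1986, Chapter 10), there is a box $Z=[-\rho,\rho]^n$, with $\rho$ of polynomial size, that contains all $z$ with $Ax\ge a-\mathbf 1$ and $g_i(z)\le1$ for $i=1,\dots,m$. Let
$$
\beta_i(z,z')=g_i(z)-g_i(z')-\nabla g_i(z')^\top(z-z')\ge0 .
$$
The following lemma is a variant of the structure theorem of Slot et al. (2025). We prove it in Appendix A.

**Lemma 1.** *There are rational vectors $c_i$ and rational orthogonal projectors $\Pi_i$ of polynomial encoding length, and a constant $G$ of polynomial size, such that for $i=0,\dots,m$:*

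*(a) $\nabla g_i(z)-c_i\in\operatorname{range}\Pi_i$ for all $z$;*

*(b) $\|\Pi_i(z-z')\|\le G\,\beta_i(z,z')^{1/d_i}$ for all $z,z'\in Z$.*

Let $\mathcal R$ consist of the unit vectors, the vectors $c_i$, the rows of the $\Pi_i$, and their negatives. We enlarge $G\ge1$ so that it bounds $\operatorname{diam}Z$, $\|B\|$, the norms of the vectors in $\mathcal R$, and the norms of $\nabla g_i$, $\nabla g_i-c_i$, and $\nabla^2g_i$ on $Z$. For $z,z'\in Z$ and all $v$, Part (a) then gives
$$
\begin{aligned}
|(\nabla g_i(z)-c_i)^\top v|&\le G\|\Pi_iv\|,\\
|g_i(z)-g_i(z')-c_i^\top(z-z')|&\le G\|\Pi_i(z-z')\|.
\end{aligned}\tag{5}
$$

The *violation* of a system at a point is the largest violation of one of its constraints. We use two standard facts (Hoffman 1952; Schrijver 1986, Chapter 10).

- If a linear system with arbitrary real right-hand side is solvable, the distance of any point to its solution set is at most $H$ times the violation. The constant $H$ depends only on the normals, and its size is polynomial in their encoding length.
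- If a rational linear system is unsolvable, every point has violation at least $1/H$, with $H$ of size polynomial in the encoding length of the system. This holds because the least violation is the value of a linear program.

Put $\ell(x)=(0,Bx)\in\mathbb R^n$. We fix one $H\ge1$ of polynomial size with two properties. The first fact holds for all systems with normals in $\mathcal R$. Both facts hold for all systems
$$
Ax\ge a,\qquad\Pi_V\big(c_0+\ell(x)\big)=0, \tag{6}
$$
where $\Pi_V$ is the orthogonal projector onto a subspace $V$ defined by normals in $\mathcal R$. The choice $V=\{0\}$ gives the system $Ax\ge a$.

### 4.1. Convex Polynomial Optimization with Errors

An *admissible system* consists of

- the bounds $z\in Z$, finitely many linear inequalities, and equations $Ez=h$, all with normals in $\mathcal R$, and
- inequalities $g_i(z)\le b_i$ for $i\in I\subseteq\{0,\dots,m\}$.

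The right-hand sides are arbitrary real numbers. We write $r=\dim\ker E$.

It will be essential that the constant in the next lemma does not depend on the linear cost. For linear programs, such a bound is due to Mangasarian and Shiau (1987). Making one function affine at a time is an idea from the theory of convex error bounds; cf. Wang and Pang (1994).

**Lemma 2.** *There is a constant $\kappa_1$ of polynomial size with the following property. Let $\mathcal F,\mathcal F'\neq\emptyset$ be the solution sets of two admissible systems that differ only in their right-hand sides, and by at most $\eta$ in each entry. Let $\ell\in\mathbb R^n$ be arbitrary and suppose that either*

*(a) $\psi(z)=\ell^\top z$ and $\omega=[d_i:i\in I]_r$, or*

*(b) $\psi(z)=g_0(z)+\ell^\top z$, $d_0\ge2$, $0\notin I$, and $\omega=[d_0/2,\ d_i:i\in I]_r$.*

*Then, every minimizer $z'$ of $\psi$ over $\mathcal F'$ lies within $\kappa_1\eta^{1/\omega}$ of a minimizer of $\psi$ over $\mathcal F$.*

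*Proof.* Let $\delta_i=d_i$ for $i\in I$. In Case (a), set $N=I$. In Case (b), set $N=I\cup\{0\}$ and $\delta_0=d_0/2$. Thus, $\omega=[\delta_i:i\in N]_r$. With $C=16G^3H^2$, we prove the bound $C^{|N|+1}\eta^{1/\omega}$ by induction on $|N|$, so that $\kappa_1=C^{m+2}$ works. The cases $\eta=0$ and $\eta\ge1$ are trivial, so let $0<\eta<1$.

Let $z$ be the minimizer over $\mathcal F$ that is closest to $z'$, and put $\Delta=z'-z$ and $\mu=(z+z')/2$. We first show that
$$
\|\Delta\|\le2H\eta\qquad\text{or}\qquad\|\Pi_i\Delta\|\le8G^2H^2\eta^{1/\delta_i}\ \text{ for some }i\in N. \tag{7}
$$
Let $\gamma_i=\frac12(g_i(z)+g_i(z'))-g_i(\mu)$. Since $2\gamma_i=\beta_i(z,\mu)+\beta_i(z',\mu)$, Lemma 1 yields
$$
\|\Pi_i\Delta\|\le2G(2\gamma_i)^{1/d_i}. \tag{8}
$$
If $\gamma_i\le2GH\eta$ for some $i\in I$, then (7) follows. Suppose therefore that $\gamma_i>2GH\eta$ for all $i\in I$.

Consider the linear system in $e$ stating that $\mu+e$ satisfies the bounds, linear inequalities, and equations of $\mathcal F$, and that $\mu-e$ satisfies those of $\mathcal F'$. It is solved by $e=-\Delta/2$, and its violation at $e=0$ is at most $\eta/2$. Hence, it has a solution with $\|e\|\le H\eta$. For $i\in I$, this solution satisfies
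$$
g_i(\mu\pm e)\le\tfrac12(b_i+b_i')-\gamma_i+GH\eta\le\min\{b_i,b_i'\}.
$$
Thus, $\mu+e\in\mathcal F$ and $\mu-e\in\mathcal F'$, which implies
$$
\psi(\mu+e)\ge\psi(z),\qquad\psi(\mu-e)\ge\psi(z'). \tag{9}
$$
In Case (a), the left-hand sides and the right-hand sides of (9) have the same sum, so $\mu+e$ is a minimizer over $\mathcal F$. The choice of $z$ gives $\|\Delta\|\le\|\Delta\|/2+H\eta$, and (7) holds. In Case (b), adding the inequalities (9) gives
$$
2\gamma_0\le g_0(\mu+e)+g_0(\mu-e)-2g_0(\mu)\le GH^2\eta^2 ,
$$
and (8) yields (7) with $i=0$.

The first alternative in (7) proves the claim. This includes the base case $N=\emptyset$. Otherwise, take $i$ from the second alternative. If $\Pi_i$ vanishes on $\ker E$, then $\|\Pi_i\Delta\|\le\operatorname{dist}(\Delta,\ker E)\le H\eta$, and we set $\delta=1$. If not, we set $\delta=\delta_i$. In both cases, $\|\Pi_i\Delta\|\le8G^2H^2\eta^{1/\delta}$.

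Denote the variable of the systems by $\xi$. Add the equations $\Pi_i\xi=\Pi_iz$ to the first system and $\Pi_i\xi=\Pi_iz'$ to the second. By (5), $g_i$ is affine on the resulting sets.

- If $i\in I$, replace its constraint by the equivalent inequality $c_i^\top\xi\le b_i-g_i(z)+c_i^\top z$ in the first system, and by the analogous one with $b_i'$ and $z'$ in the second.
- If $i=0$ in Case (b), replace $\psi$ by $(c_0+\ell)^\top\xi$.

The points $z$ and $z'$ remain minimizers, and every minimizer of the first new problem minimizes the original objective over $\mathcal F$. By (5), the new right-hand sides differ by at most $\eta+G\|\Pi_i\Delta\|\le C\eta^{1/\delta}$. The index $i$ has left $N$, and $r$ has decreased if $\delta>1$. The new value $\omega'$ therefore satisfies $\delta\omega'\le\omega$. By induction, the distance is at most
$$
C^{|N|}\big(C\eta^{1/\delta}\big)^{1/\omega'}\le C^{|N|+1}\eta^{1/\omega}.\qquad\square
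$$

Taking $\psi=0$ and shifting the right-hand sides until a given point becomes feasible, we obtain an error bound. If $z\in Z$ has violation at most $\eta$ in an admissible system with solution set $\mathcal F\ne\emptyset$, then
$$
\operatorname{dist}(z,\mathcal F)\le\kappa_1\eta^{1/W},\qquad W=[d_i:i\in I]_r. \tag{10}
$$

### 4.2. Application to Bilevel Problems

The leader's decision enters the lower level through the prices and through the functions $g_i$. We separate these roles by defining
$$
\psi_x(z)=g_0(z)+\ell(x)^\top z,\qquad\mathcal F(x,u)=\{z\in Z:z_x=x,\ g_i(z)\le u_i,\ i=1,\dots,m\},
$$
where $z_x$ is the leader's part of $z$. The key step is to change the prices while keeping the feasible set fixed. Set
$$
C_1=2G^2H^2,\qquad C_2=2mG^2H,\qquad K=2C_1C_2 .
$$

**Lemma 3.** *Let $B\ne0$ and $0<K^{m+1}\varepsilon^{1/D}\le1$. Let $\hat z=(\hat x,\hat y)$ be $\varepsilon$-feasible with a vector $u$ such that $g_i(\hat z)<u_i$ for $i=1,\dots,m$. Then, there are $x^*\in X$ and a minimizer $z'$ of $\psi_{x^*}$ over $\mathcal F(\hat x,u)$ with*
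$$
\|x^*-\hat x\|\le\sqrt\varepsilon,\qquad\|z'-\hat z\|\le2G\kappa_1K^{m+1}\varepsilon^{1/D}.
$$

*Proof.* Write $\mathcal F'=\mathcal F(\hat x,u)$. Since $\hat y$ is a Slater point of $P(\hat x,u)$, this problem has a solution $\bar y$ with multipliers $\lambda_1,\dots,\lambda_m\ge0$. Put $\bar z=(\hat x,\bar y)$, $\lambda_0=1$, and
$$
\sigma_0(z)=\beta_0(z,\bar z),\qquad\sigma_i(z)=-\nabla g_i(\bar z)^\top(z-\bar z),\quad i\ge1 .
$$
For $z\in\mathcal F'$, stationarity gives
$$
\psi_{\hat x}(z)-\psi_{\hat x}(\bar z)=\sum_{i=0}^m\lambda_i\sigma_i(z). \tag{11}
$$
If $i\ge1$ and $\lambda_i>0$, then complementarity gives
$$
\sigma_i(z)=u_i-g_i(z)+\beta_i(z,\bar z)\ge\beta_i(z,\bar z)\ge0. \tag{12}
$$

*Step 1: Separating large and small multipliers.* Start with $J=\emptyset$, $U=\{v:v_x=0\}$, $\delta_0=d_0$, and $\eta=K\varepsilon^{1/d_0}$. As long as some $i\in\{1,\dots,m\}\setminus J$ satisfies $\lambda_i>\varepsilon/\eta$, do the following. If $\Pi_i$ vanishes on $U$, set $\delta_i=1$. Otherwise, set $\delta_i=d_i$ and call $i$ *reducing*. Then update
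$$
J\leftarrow J\cup\{i\},\qquad U\leftarrow U\cap\ker\Pi_i,\qquad\eta\leftarrow K\eta^{1/\delta_i}.
$$
At most $n_y$ indices are reducing, so $D_J:=d_0\prod_{i\in J}\delta_i\le D$. Throughout the procedure,
$$
\eta\le K^{|J|+1}\varepsilon^{1/D_J}\le1, \tag{13}
$$
and thus $\eta$ increases. The inequality $\lambda_i\ge\varepsilon(K/\eta)^{\delta_i}$ holds initially for $i=0$, and it holds for $i\in J$ right after $i$ is added. It is preserved as $\eta$ grows. At termination, with $\theta=\varepsilon/\eta$, we therefore have
$$
\lambda_i\ge\varepsilon(K/\eta)^{\delta_i}\ \text{ for }i\in J_0:=J\cup\{0\},\qquad\lambda_i\le\theta\ \text{ for }i\notin J_0. \tag{14}
$$
Moreover, $d_0\ge2$ implies $\eta\ge K\sqrt\varepsilon$, so that $\varepsilon\le\theta\le\sqrt\varepsilon/K$.

*Step 2: Growth away from a subspace.* Let
$$
V=\{v\in U:\Pi_0v=0,\ c_i^\top v=0\text{ for }i\in J\},\qquad\Gamma(z)=\sum_{i\in J_0}\lambda_i\sigma_i(z).
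$$
Take $z\in\mathcal F'$ and put $\Delta=z-\bar z$ and $M=\max_{i\in J_0}\sigma_i(z)^{1/\delta_i}$. By Lemma 1 and (12), we have $\|\Pi_i\Delta\|\le GM$ for $i=0$ and for all reducing $i$. The equations $v_x=0$ and the reducing indices already define $U$, so $\operatorname{dist}(\Delta,U)\le GHM$. It follows that $\|\Pi_i\Delta\|\le GHM$ for all $i\in J$. Using (5) and $\sigma_i(z)\le G^2$, we get
$$
|c_i^\top\Delta|\le\sigma_i(z)+G\|\Pi_i\Delta\|\le2G^2HM,\qquad i\in J.
$$
Hence, $\operatorname{dist}(\Delta,V)\le C_1M$. By (14), $\sigma_i(z)\le(\Gamma(z)/\varepsilon)(\eta/K)^{\delta_i}$ for $i\in J_0$. Consequently,
$$
\operatorname{dist}(z-\bar z,V)\le\frac{C_1\eta}K\max\Big\{1,\frac{\Gamma(z)}\varepsilon\Big\}\qquad\text{for all }z\in\mathcal F'. \tag{15}
$$
All terms of the sum in (11) are nonnegative. Thus, $\Gamma(\hat z)\le\varepsilon$ and $\operatorname{dist}(\hat z-\bar z,V)\le\eta$.

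*Step 3: Making the follower indifferent along $V$.* For $v\in V$, Lemma 1(a) and stationarity give
$$
\big(c_0+\ell(\hat x)\big)^\top v=\nabla\psi_{\hat x}(\bar z)^\top v=-\sum_{i\notin J_0}\lambda_i\nabla g_i(\bar z)^\top v. \tag{16}
$$
By (14) and $\varepsilon\le\theta$, the violation of (6) at $\hat x$ is at most $mG\theta\le mG/K<1/H$. Therefore, (6) is solvable, and it has a solution $x^*$ with
$$
\|x^*-\hat x\|\le mGH\theta\le\sqrt\varepsilon .
$$
By (6) and Lemma 1(a), the function $\psi_{x^*}$ is constant along $V$.

*Step 4: Locating the new minimizers.* Let $z^\circ$ minimize $\psi_{x^*}$ over $\mathcal F'$. By (11),
$$
0\ge\psi_{x^*}(z^\circ)-\psi_{x^*}(\bar z)=\Gamma(z^\circ)+e^\top(z^\circ-\bar z),
$$
where
$$
e=\ell(x^*)-\ell(\hat x)-\sum_{i\notin J_0}\lambda_i\nabla g_i(\bar z).
$$
We have $\|e\|\le C_2\theta$, and $e$ is orthogonal to $V$ by (6) and (16). With $s=\operatorname{dist}(z^\circ-\bar z,V)$, this yields $\Gamma(z^\circ)\le C_2\varepsilon s/\eta$. Inserting this into (15) gives $s\le\max\{\eta,s/2\}$, so $s\le\eta$. Together with Step 2, we obtain $\operatorname{dist}(\hat z-z^\circ,V)\le2\eta$.

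*Step 5: Restoring the remaining constraints.* By Step 3, every point of $T=\mathcal F'\cap(z^\circ+V)$ minimizes $\psi_{x^*}$ over $\mathcal F'$. The functions $g_i$ with $i\in J$ are constant on $z^\circ+V$. Thus, $T$ is the solution set of the admissible system formed by the equations of $z^\circ+V$ and the inequalities $g_i\le u_i$ for $i\notin J_0$. Its violation at $\hat z$ is at most $2G\eta$.

If $j$ indices are reducing, then $\dim V\le n_y-j$. Hence, $W=[d_i:i\notin J_0]_{\dim V}$ satisfies $D_JW\le D$. From (10) and (13), we conclude that
$$
\operatorname{dist}(\hat z,T)\le\kappa_1(2G\eta)^{1/W}\le2G\kappa_1K^{m+1}\varepsilon^{1/D}.\qquad\square
$$

**Theorem 1.** *Suppose that (A1)–(A3) hold. There is a constant $\kappa$ of polynomial size such that, for all $\varepsilon\in(0,1]$ and every $\varepsilon$-feasible pair $(\hat x,\hat y)$, there are $x^*\in X$ and $y^*\in S(x^*)$ with*
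$$
\|(x^*,y^*)-(\hat x,\hat y)\|\le\kappa\,\varepsilon^{1/D},\qquad\|x^*-\hat x\|\le\kappa\sqrt\varepsilon .
$$
*If $B=0$, one can take for $x^*$ the projection of $\hat x$ onto $X$. If $F$ is $\Lambda$-Lipschitz on $Z$, then*
$$
|F(x^*,y^*)-F(\hat x,\hat y)|\le\Lambda\kappa\,\varepsilon^{1/D}.
$$

*Proof.* The last claim follows from the first. Let $u$ be as in Definition 1 and write $\hat z=(\hat x,\hat y)$.

First, let $B=0$. The minimizers of $g_0$ over $\mathcal F(\hat x,u)$ are the solutions of an admissible system with $I=\{0,\dots,m\}$ and $r=n_y$. Its violation at $\hat z$ is at most $\varepsilon$. By (10), some minimizer $z'$ lies within $\kappa_1\varepsilon^{1/D}$ of $\hat z$.

The projection $x^*$ satisfies $\|x^*-\hat x\|\le H\varepsilon$, and $\mathcal F(x^*,0)\neq\emptyset$ by (A2). We apply Lemma 2 to $\mathcal F(x^*,0)$ and $\mathcal F(\hat x,u)$, using Case (a) with $\ell=c_0$ if $g_0$ is affine and Case (b) with $\ell=0$ otherwise. Since $\omega\le D$, we find $y^*\in S(x^*)$ such that $(x^*,y^*)$ lies within $\kappa_1H\varepsilon^{1/D}$ of $z'$.

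Now let $B\ne0$. If $K^{m+1}(2\varepsilon)^{1/D}>1$, take the projection $x^*$ and any $y^*\in S(x^*)$. The distance is then at most $G\le2GK^{m+1}\varepsilon^{1/D}$.

Otherwise, $2\varepsilon\le1$. By compactness, the optimal value of $P(\hat x,u+t\mathbf 1)$ tends to that of $P(\hat x,u)$ as $t\downarrow0$. For small $t\in(0,\varepsilon]$, the pair $\hat z$ is therefore $2\varepsilon$-feasible with $u'=u+t\mathbf 1$, and $g_i(\hat z)<u_i'$ for all $i$. Lemma 3 yields $x^*\in X$ with $\|x^*-\hat x\|\le\sqrt{2\varepsilon}$ and a minimizer $z'$ of $\psi_{x^*}$ over $\mathcal F(\hat x,u')$ with
$$
\|z'-\hat z\|\le4G\kappa_1K^{m+1}\varepsilon^{1/D}.
$$

The systems defining $\mathcal F(x^*,0)\ne\emptyset$ and $\mathcal F(\hat x,u')$ have right-hand sides that differ by at most $\sqrt{2\varepsilon}$. We apply Lemma 2(b) with $\ell=\ell(x^*)$ and
$$
\omega=[d_0/2,d_1,\dots,d_m]_{n_y}\le D/2 .
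$$
It gives a minimizer of $\psi_{x^*}$ over $\mathcal F(x^*,0)$ within $\kappa_1(2\varepsilon)^{1/D}$ of $z'$. This minimizer is a pair $(x^*,y^*)$ with $y^*\in S(x^*)$.

In all cases, $\kappa=6G\kappa_1K^{m+1}$ suffices, and this constant has polynomial size. $\square$

In particular, the infimum of $F$ over all $\varepsilon$-feasible pairs differs from the optimal value of (1) by at most $\Lambda\kappa\varepsilon^{1/D}$.

**Remark 1.** Theorem 1 contains Theorem 2 of Beck et al. (2023). There, the lower level is $\min\{c^\top y:M_xx+M_yy\ge b\}$, and $(\hat x,\hat y)$ violates the constraints of both levels by at most $\varepsilon$. In addition, there is a vector $\zeta\ge-\varepsilon\mathbf 1$ with
$$
\|M_y^\top\zeta-c\|_\infty\le\varepsilon,\qquad c^\top\hat y-(b-M_x\hat x)^\top\zeta\le\varepsilon .
$$
This vector is assumed to be $\varepsilon$-close to a basic dual solution, so $\|\zeta\|_1$ has polynomial size. Every $y$ that is feasible for $P(\hat x,\varepsilon\mathbf 1)$, with slack vector $s\ge0$, satisfies
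$$
c^\top y\ge\zeta^\top(b-M_x\hat x-\varepsilon\mathbf 1+s)-\varepsilon\|y\|_1\ge c^\top\hat y-\varepsilon\big(1+\|\zeta\|_1+\|s\|_1+\|y\|_1\big).
$$
Thus, the pair is $C\varepsilon$-feasible for some $C$ of polynomial size. If $C\varepsilon\le1$, Theorem 1 applies with $D=1$. Otherwise, the bound follows from $\operatorname{diam}Z\le G$.

### 4.3. Sharpness

Let $d_1,\dots,d_k$ be even and let $d_0$ be even or equal to $1$. These are the only degrees that nonconstant convex polynomials can have. Take $X=[0,1]$ and the classical chain
$$
y\in[0,1]^{k+1},\qquad y_i^{d_i}\le y_{i+1},\quad i=1,\dots,k.
$$
For $t\in(0,1]$, let $\hat y_1=t$ and $\hat y_{i+1}=\hat y_i^{d_i}$.

- If the follower minimizes $y_{k+1}^{d_0}$, then $S(x)=\{0\}$ and $(0,\hat y)$ is $t^D$-feasible with $D=d_0d_1\cdots d_k$.
- If the follower minimizes $xy_{k+1}$ under the additional constraint $y_{k+1}\le x$, then again $S(x)=\{0\}$ for all $x$. The pair with $\hat x=\hat y_{k+1}$ is $t^D$-feasible with $D=2d_1\cdots d_k$.

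In both cases, the distance to the bilevel-feasible set is at least $t$. Letting $t\downarrow0$ gives the following.

**Result 3.** *For every list of degrees, there is an instance with $D=d_0d_1\cdots d_m$ for which no exponent larger than $1/D$ is valid, whatever the constant. The factor $2$ caused by the price term is needed even if $g_0=0$.*

Three further examples show that the structure in (2) and (A1) is needed. In the last two, we use $X=[0,1/2]^k$, $x_{k+1}:=0$, and $\hat x_j=2^{-2^{j-1}}$. Every $x\in X\setminus\{0\}$ satisfies $x_{j+1}<x_j^2$ for some $j$.

*A bilinear constraint.* For $X=[0,1]$ and $\min\{-y:xy\le0,\ 0\le y\le1\}$, all optimal responses lie in $\{0,1\}$. However, $(\varepsilon,1/2)$ is $\varepsilon$-feasible for every $\varepsilon\in(0,1]$, as one sees by relaxing the first constraint by $\varepsilon/2$.

*Nonaffine prices.* Let the follower minimize $\sum_j(x_j^2-x_{j+1})y_j$ over $[-1,1]^k$. Every bilevel-feasible pair has $x=0$ or $\|y\|_\infty=1$.

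*A nonconvex quadratic objective.* Let the follower choose $(y,s)$ with $0\le y_j\le s_j$ and $\sum_js_j\le1$ to minimize
$$
\sum_{j=1}^k\big(s_jx_{j+1}+y_j^2-2x_jy_j+s_j(1-s_j)\big).
$$
With $y_j=s_jt_j$ and $t_j\in[0,1]$, the $j$th term equals
$$
s_j(x_{j+1}-x_j^2)+s_j\big((t_j-x_j)^2+(1-s_j)(1-t_j^2)\big).
$$
For $x\ne0$, the optimal value is therefore $\min_j(x_{j+1}-x_j^2)<0$, and every solution has $s_j=1$ for some $j$.

In the last two examples, $(\hat x,0)$ is $2^{-2^k}$-feasible and has distance at least $1/2$ from the bilevel-feasible set. All constraints are linear and the encoding length is polynomial in $k$. Hence, no fixed exponent is valid with a constant of polynomial size.

## 5. Conclusion

Convex lower levels can behave as badly as nonconvex ones, even when the exact and the relaxed responses are unique and nondegenerate. For the class (1)–(2), however, the loss of accuracy is controlled by the product of the degrees. A tolerance with $\log_2(1/\varepsilon)\ge D\log_2(\kappa/\delta)$ guarantees distance at most $\delta\in(0,1]$ from exact bilevel feasibility. Polynomially many digits thus suffice whenever $D$ is polynomial in $L$. This is the case, for example, for a quadratic objective with prices and $O(\log L)$ quadratic constraints.

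Like the linear theorem it extends, Theorem 1 concerns feasible points and objective values of problems without coupling constraints. It does not bound the distance to the set of optimal bilevel solutions.

## Appendix A. Proof of Lemma 1

We drop the index $i$ and set
$$
c=\nabla g(0),\qquad Q=\int_{[0,1]^n}\nabla^2g(\xi)\,\mathrm d\xi .
$$
Integrating monomial by monomial shows that the positive semidefinite matrix $Q$ is rational and has polynomial encoding length. The same then holds for its pseudoinverse $Q^+$ and for the projector $\Pi=QQ^+$.

(a) Let $Qv=0$. The nonnegative polynomial $\xi\mapsto v^\top\nabla^2g(\xi)v$ has integral zero over the cube and thus vanishes identically. Since the Hessian is positive semidefinite, $\nabla^2g(\xi)v=0$ for all $\xi$. Hence, $\nabla g(\xi)^\top v=c^\top v$ for all $\xi$, which proves (a).

(b) Below, $C$ denotes constants of polynomial size that may change from line to line. By Lagrange interpolation at $0,1/d,\dots,1$, the coefficients of a univariate polynomial of degree at most $d$ are bounded by $C$ times its maximum absolute value on $[0,1]$.

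Let $v=z-z'$ and $h(\xi)=\beta(\xi,z')$. If $h(z)\ge1$, the claim holds for $G\ge\operatorname{diam}Z$. Otherwise, choose any $s$ with $h(z)<s\le1$ and put $T=s^{-1/d}\ge1$.

The polynomial $h$ is convex and nonnegative, and $h(z')=0$. Thus, $0\le h(z'+tv)\le s$ for $t\in[0,1]$, so the coefficients of this polynomial in $t$ are at most $Cs$ in absolute value. It follows that
$$
h(z'+2tTv)\le CsT^d=C,\qquad t\in[0,1].
$$
For $\xi\in[0,1]^n$ and $t\in[0,1]$, convexity now gives
$$
0\le h(\xi+tTv)\le\tfrac12h(z'+2tTv)+\tfrac12h(2\xi-z')\le C .
$$
The coefficient of $t^2$ in $h(\xi+tTv)$ is $\frac12T^2v^\top\nabla^2g(\xi)v$, which is therefore at most $C$. Integration over $\xi$ yields $v^\top Qv\le Cs^{2/d}$. Consequently,
$$
\|\Pi v\|^2\le\|Q^+\|\,v^\top Qv\le Cs^{2/d}.
$$
Letting $s\downarrow\beta(z,z')$ completes the proof. $\square$
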